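# When Different Objectives Shape the Same Behaviour

Claude

*Autonomous unpublished manuscript*

## Abstract

When does giving an agent a different objective make it act differently? Removing a control incentive helps only if the new objective is not a proxy for the old one. We establish two criteria for proxies, for delayed objectives in randomly drawn environments. With a single decision and a layered diagram of bounded width, two variables must become proxies, up to sign, if and only if they eventually put control incentives on the same children of the decision. For an agent that acts at every step of a large random Markov decision process, there is a threshold given by one explicit number. Below it, any two objectives, even opposite ones, call for the same first action with probability tending to one. Above it, even nearly identical objectives come apart. When states differ in predictability, an optimal agent with enough actions is on the convergent side, and it steers towards predictable states whatever its objective.

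## 1 Introduction

Much reasoning about artificial agents concerns what would happen under another objective. For example:

- A platform that is worried about influencing opinions may reward subscriptions in place of clicks.
- A designer who cannot measure what they want may reward something closely correlated with it.
- A safety researcher may argue that the objective hardly matters, because most goals call for the same first steps.

Each of these rests on a view about when two objectives induce the same decisions.

Carey et al. (2020) offer a way to compare objectives. They define a *control incentive*, and prove that a diagram admits one on a variable exactly when the variable lies on a directed path from the decision to the utility. An unwanted incentive can thus be removed by moving the utility node.

They also point out a gap in this method. If one variable is a *proxy* for another, then an agent that controls the first may act as though it were controlling the second, despite having no incentive to. Their theory does not say when this happens. The instrumental convergence thesis (Omohundro, 2008; Bostrom, 2012) can be read as the claim that, for distant goals, it happens most of the time.

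This paper determines when distant objectives are proxies for one another in two broad classes of environments. After some setup (Section 2), we give a sound and complete graphical criterion for a single decision (Section 3), and a threshold criterion for repeated decisions (Section 4). The second is an instrumental convergence theorem that needs no symmetry in the realised environment and no distribution over goals. We apply both to content recommendation (Section 5), discuss related work (Section 6), and close with limitations (Section 7).

## 2 Setup

### 2.1 Environments and objectives

We use causal influence diagrams (CIDs): directed acyclic graphs of chance, decision and utility nodes. The parents of $V$ are $\mathbf{Pa}_V$, and $\mathbf{Fa}_V=\mathbf{Pa}_V\cup\{V\}$. Domains are finite and have at least two values. Since the utility will vary, we separate it from the rest of the model.

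**Definition 1** (Environment and objective). An *environment* assigns a conditional probability table to each chance node. An *objective on* a set $\mathbf Y$ of chance nodes is a non-constant function $u:\operatorname{dom}(\mathbf Y)\to\mathbb R$. It adds a utility node with parents $\mathbf Y$.

Every structural causal influence model determines an environment, and our results depend only on this part of it. By Carey et al. (2020, Theorem 7), an objective on $\mathbf Y$ admits a control incentive on a chance node $V$ exactly when there is a directed path $D\dashrightarrow V\dashrightarrow\mathbf Y$.

### 2.2 Typical environments

Carefully chosen tables can make unrelated variables agree, or keep related ones apart. We therefore ask what happens when the environment is drawn at random. The objectives are fixed before the draw, and the agent knows its outcome.

**Definition 2** (Regular prior). A prior over environments is *$K$-regular* if the tables are independent, and each has a density between $1/K$ and $K$ with respect to the uniform distribution on tables.

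Regular priors may differ between nodes, and may strongly favour particular mechanisms.

## 3 Proxies for a single decision

This section and the next each give a criterion for proxies. Table 1 compares them.

| Setting | Criterion | If it holds | Otherwise |
|---|---|---|---|
| One decision | same control incentives on the children of $D$ | same preferences over decisions, up to sign | some regular prior keeps them apart |
| Repeated decisions | $R<1$ | same first action, even for $u$ and $-u$ | for $R>1$, even similar objectives diverge |

*Table 1: The behaviour induced by two objectives as the horizon grows.*

### 3.1 Definition

**Definition 3** (Proxy). In a single-decision CID, the *effect matrix* $A_{\mathbf Y}$ has a row for each $(\mathbf{pa}_D,d)$ and a column for each $\mathbf y$, with entries
$$\Pr(\mathbf{pa}_D,\mathbf y\mid do(d))-\frac1{|\operatorname{dom}(D)|}\sum_{d'}\Pr(\mathbf{pa}_D,\mathbf y\mid do(d')).$$
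The *advantage vector* of an objective $u$ on $\mathbf Y$ is $a_u=A_{\mathbf Y}u$. Two objectives, possibly on different sets, are *$\varepsilon$-proxies* if the sine of the angle between their advantage vectors is at most $\varepsilon$, or if either vector is zero.

A policy $\pi$, viewed as the vector of probabilities $\pi(d\mid\mathbf{pa}_D)$, gains $\langle\pi,a_u\rangle$ over acting uniformly at random. Parallel advantage vectors therefore order all policies in the same way, or in exactly opposite ways. For $\varepsilon$-proxies with nonzero advantages, a $u$-optimal policy secures a $1-O(\varepsilon)$ share of the attainable gain for either $v$ or $-v$. The implied constant depends only on $|\operatorname{dom}(\mathbf{Fa}_D)|$.

### 3.2 Graphical criterion

We first show that causal distance alone produces proxies. Let $\operatorname{gap}(A)=s_2(A)/s_1(A)$ be the ratio of the two largest singular values, taken to be zero when $A$ has rank at most one.

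**Definition 4** (Barrier). Let $\mathcal H$ be the subgraph on $\mathbf{Fa}_D\cup\mathbf Y$ and their ancestors. A set $\mathbf B$ of chance nodes of $\mathcal H$ is a *barrier* if deleting the edges into $\mathbf B$ leaves no undirected path in $\mathcal H$ from $\mathbf{Fa}_D$ to $\mathbf Y$. Its *size* is the total number of entries in its tables.

**Theorem 5** (Collapse of objectives). *Suppose a single-decision CID has $m\ge2$ disjoint barriers of size at most $k$. Draw their tables from a $K$-regular prior, and fix all other tables arbitrarily. Then for $0<\varepsilon<1$,*
$$\Pr\big(\operatorname{gap}(A_{\mathbf Y})>\varepsilon\big)\le C\,\frac{\log(2/\varepsilon)}{\log m},$$
*where $C$ depends only on $k$ and $K$.*

The proof is in Appendix A.2. To interpret the theorem, let $u$ have independent standard normal entries. The component of $a_u$ along the top singular direction is then normal with variance $s_1^2$. The remainder has expected squared length at most $|\operatorname{dom}(\mathbf{Fa}_D)|\,s_2^2$. So behind many barriers, nearly all objectives are proxies for a single one, which is picked out by the environment.

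Which *different* variables become proxies? We answer this for diagrams that unfold over time.

**Definition 6** (Long-run proxies). A *layered diagram* has layers $\mathbf L_0,\mathbf L_1,\dots$ of at most $w$ chance nodes each, with arbitrary edges from $\mathbf L_{j+1}$ to $\mathbf L_j$. The CID $\mathcal G_T$ consists of $\mathbf L_0,\dots,\mathbf L_T$ and a parentless decision $D$ with an edge to every node of $\mathbf L_T$.

Variables $X,Y\in\mathbf L_0$ are *long-run proxies* if the following holds for all domains of bounded size, all objectives $u$ on $X$ and $v$ on $Y$, and all $K\ge1$ and $\varepsilon>0$. The probability that $u$ and $v$ are $\varepsilon$-proxies in $\mathcal G_T$ tends to one as $T\to\infty$, uniformly over $K$-regular priors.

Layers are numbered backwards from the horizon. Write $\mathbf{Anc}_j(X)$ for the ancestors of $X$ in $\mathbf L_j$. Then $\mathbf{Anc}_T(X)$ is the set of children of $D$ on which an objective on $X$ admits a control incentive.

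**Theorem 7** (Proxy Graphical Criterion). *Let $X$ and $Y$ have ancestors in every layer. They are long-run proxies if and only if $\mathbf{Anc}_j(X)=\mathbf{Anc}_j(Y)$ for some $j$. Equivalently, for all large $T$, objectives on $X$ and on $Y$ admit control incentives on the same children of $D$.*

*Suppose the criterion holds, and that for some $r$ and all large $i$, every node of $\mathbf{Anc}_{i+r}(X)$ is an ancestor of every node of $\mathbf{Anc}_i(X)$. Then for some $c>0$ and all large $T$, the objectives are $e^{-cT}$-proxies with probability at least $1-e^{-cT}$.*

*Proof.* Lemma 17 gives sufficiency, Lemma 18 the rate, and Lemma 19 necessity. ∎

Control incentives thus carry more information than their definition suggests. At long horizons, objectives with the same control incentives near the decision differ by little more than a sign.

## 4 Proxies for repeated decisions

With one decision the sign must survive, since $a_{-u}=-a_u$. Later decisions change this, because a state that leaves the agent well placed can be good for both $u$ and $-u$. But later decisions can also magnify a small difference between objectives. This section determines which effect wins.

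### 4.1 Definition

We use the CID of a Markov decision process, with edges $S_t\to D_t$ and $S_t\to S_{t+1}\leftarrow D_t$ for $0\le t<T$. The environment is a variant of the random processes of Archibald et al. (1995), in which transitions may vary in predictability.

**Definition 8** (Random decision process). There are $N$ states and $n\ge2$ actions. Independently, each state $x$ receives:

- a *feature* $Z(x)$, from a fixed distribution with full support on a finite set;
- a *predictability profile* $\sigma(x)$, independent of the feature, from a fixed distribution on $[\sigma_0,1]^n$, where $\sigma_0>0$;
- for each action $a$, a list of $\lceil b/\sigma_a(x)^2\rceil$ independent uniformly drawn states.

At every time step, action $a$ in state $x$ leads to a uniformly chosen entry of its list. An objective is a non-constant function of $Z(S_T)$.

We call $b$ the *branching parameter*. A larger $\sigma_a$ means fewer possible outcomes. The feature may have several coordinates, such as a user's opinion and their clicks, and these may be statistically independent.

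**Definition 9** (Agent and transfer). An *agent* is a probability vector $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_1>\lambda_n$. It takes its $j$th best action with probability $\lambda_j$, breaking ties by index. For $y\in\mathbb R^n$, let $\pi(y)$ be the resulting distribution over actions, and let $\Lambda(y)=\langle\pi(y),y\rangle$.

Put $V^u_0(x)=u(Z(x))$. Let $Q^u_T(x,a)$ be the average of $V^u_{T-1}$ over the list of $(x,a)$, and put $V_T^u(x)=\Lambda(Q_T^u(x,\cdot))$. At a fixed initial state, write $\pi^u_T=\pi(Q^u_T)$, and let $\pi^0$ be uniform. The *transfer* from $u$ to $v$ is
$$\tau_T(u,v)=\frac{\mathbb E\,\langle\pi_T^u-\pi^0,\;Q^v_T\rangle}{\mathbb E\,\langle\pi_T^v-\pi^0,\;Q^v_T\rangle}.$$
Probabilities and expectations are over the environment, in the limit $N\to\infty$.

The optimal agent is $\lambda=(1,0,\dots,0)$. The definition also covers $\epsilon$-greedy agents and quantilizers (Taylor, 2016). Transfer is the share of the first decision's benefit to $v$ that remains when that decision is made in pursuit of $u$.

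### 4.2 Threshold criterion

Let $G$ be a standard normal vector in $\mathbb R^n$, independent of $\sigma$, and let $\sigma G$ be their entrywise product. Define
$$M=\Lambda(\sigma G),\qquad R=\frac{\mathbb E\sum_a\pi(\sigma G)_a^2\,\sigma_a^2}{\operatorname{Var}M},\qquad F(\rho)=\operatorname{Corr}\big(\Lambda(\sigma G),\Lambda(\sigma G')\big),$$
where $G'$ is standard normal and $\rho$-correlated with $G$ in each coordinate. When $R>1$, the function $F$ has a unique fixed point $q\in[0,1)$ (Lemma 20).

**Theorem 10** (Proxy Threshold Criterion). *Fix the agent and the distributions of features and profiles.*

1. *Suppose $R<1$. For every sufficiently large $b$ there are $C,c>0$ such that, for all objectives $u,v$ and all $T\ge1$,*
$$\Pr(\pi_T^u\ne\pi_T^v)\le Ce^{-cT}\qquad\text{and}\qquad1-\tau_T(u,v)\le Ce^{-cT}.$$
2. *Suppose $R>1$, and let $\eta>0$. For every sufficiently large $b$, and all objectives $u,v$ that are not positive affine transformations of one another,*
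$$\limsup_{T\to\infty}|\tau_T(u,v)-q|\le\eta.$$

The proof is in Appendix A.3. In both cases $b$ stays fixed as the horizon grows. The limit $N\to\infty$ is a convenience: at finite $N$, the probability bound gains a term $e^{O(T)}/N$.

The numerator of $R$ measures how much of a small difference between value functions survives one step of planning. The denominator measures how much of the variation in value survives. It includes variation caused by $\sigma$, which all objectives share. When the denominator is larger, the shared part takes over.

## 5 Applications

### 5.1 Redesigning a recommender's objective

Suppose a platform makes one decision, and is assessed much later. A user's engagement $E$ persists over time, and drives their opinion $O$, clicks $C$ and subscription $B$:
$$E_t\to E_{t+1},\qquad E_t\to O_{t+1},\qquad E_t\to C_{t+1}\leftarrow O_t,\qquad E_t\to B_{t+1}.$$

Rewarding final clicks puts a control incentive on an opinion variable. Rewarding the final subscription puts none on any opinion variable, so it appears safer. However, two or more steps before the horizon, the only ancestor of $O$, $C$ or $B$ is $E$. By Theorem 7 the three become proxies exponentially fast. An agent that maximises subscriptions will push the final opinion almost as far as it can be pushed, in one direction or the other.

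Now add edges $O_t\to O_{t+1}$. Opinion has a memory that subscriptions do not read, so the criterion fails for $O$ and $B$, and the graph no longer forces them to be proxies. In general, a redesign escapes Theorem 7 only if it changes the ancestors of the objective in every layer.

### 5.2 Instrumental convergence and predictable users

Suppose instead that the platform acts at every step, and that some user states respond more predictably than others. Let all actions at a state share one value $\sigma(x)$. Write
$$h=\operatorname{Var}\sigma/\mathbb E\sigma^2,\qquad \mu=\mathbb E\Lambda(G),\qquad s^2=\operatorname{Var}\Lambda(G).$$

**Corollary 11.** *In this setting, $R=\sum_j\lambda_j^2\big/(s^2+h\mu^2)$. In particular:*

1. *The optimal agent has $R<1$ exactly when $h>(1-s^2)/\mu^2$. This never holds for $n=2$. For any $h>0$, it holds for all large $n$.*
2. *For $h>0$, an agent that picks uniformly among the better half of its actions has $R=O(1/(hn))$.*
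3. *For $h=0$, every agent has $R>1$ and $q=0$.*

*Proof.* Here $M=\sigma\Lambda(G)$, so $\operatorname{Var}M=s^2\,\mathbb E\sigma^2+\mu^2\operatorname{Var}\sigma$. For the optimal agent, $s^2+\mu^2=1$ when $n=2$, while $h<1$ always, and $\mu\to\infty$ as $n$ grows. For the second agent, $\sum_j\lambda_j^2=2/n$ and $\mu$ tends to a positive limit. If $h=0$ then $F(0)=0$. By Lemma 20, $F$ is a probability generating function other than the identity, so its mean $R$ exceeds one. ∎

For the optimal agent, the critical value of $h$ is about $0.62$ with three actions, $0.28$ with ten, and $0.13$ with a hundred. Enlarging the action set can therefore take an agent from caring about every detail of its objective to acting alike under all of them. Mild optimisation is no protection, as the second agent converges once $n$ is of order $1/h$.

The third case is a severe form of Goodhart's law. However closely an imperfect proxy correlates with the true objective, pursuing it early on is hardly better than acting at random.

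What do the agents pursue? Russell (2019) argues that a click maximiser will make its users more predictable. In this model, every objective has that effect.

**Proposition 12.** *In the setting of Corollary 11, let $S_1$ be the state reached by the agent's first action. As $b\to\infty$,*
$$\sqrt b\,\big(\mathbb E\,\sigma(S_1)-\mathbb E\sigma\big)\to\frac{\mu^2\,\mathbb E\sigma\,\operatorname{Var}\sigma}{\sqrt{\operatorname{Var}M}},$$
*uniformly over objectives and over horizons $T\ge2$. The limit is positive whenever $h>0$.*

The proof is in Appendix A.3. Under a uniformly random action, the left side would be zero.

## 6 Related Work

### 6.1 Incentives and proxies

Graphical criteria for incentives were developed by Carey et al. (2020) and Everitt et al. (2021), and for value of information with several decisions by van Merwijk et al. (2022) and Carey et al. (2024). They ask whether an incentive occurs in some model. Theorem 7 concerns the decisions taken in most models.

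Armstrong and Gorman (2021) observe that a variable sharing information with the utility may be influenced without an incentive. Farquhar et al. (2022) name this as a limitation of path-specific objectives. Theorem 10 shows that even independent features can be proxies. Skalse et al. (2022) show that reward functions rarely agree on the ordering of all policies. Our results concern early decisions only, where agreement turns out to be common.

### 6.2 Instrumental convergence

Benson-Tilsen and Soares (2016) derive convergence in a model with explicit resources. Turner et al. (2021) and Turner and Tadepalli (2022) show that, given suitable symmetries, most permutations of a reward function favour keeping options open. Gallow (2024) finds that agents with random desires are biased towards leaving less to chance, which anticipates Proposition 12. Beal and Smith (1994) found a related preference for mobility in chess programs with random evaluations. Tarsney (2025) and Thorstad (2026) question how much such results predict.

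Theorem 10 gives agreement on the action itself, for every pair of objectives, and identifies where agreement fails. Turnpike theorems (Shapiro, 1968) also make early actions independent of the terminal reward, but they rely on a common running reward, which is absent here.

### 6.3 Random matrices and random networks

That long random matrix products approach rank one is classical under irreducibility and contraction assumptions (Furstenberg, 1963; Guivarc'h and Raugi, 1985). A causal graph can force the matrices to be reducible and singular. Theorem 5 handles this by adapting the isolation idea of Mulmuley et al. (1987).

The correlation map $F$, and the role of its slope at one, come from the theory of wide random neural networks (Poole et al., 2016). Its reading as a branching process is due to Liang and Tran-Bach (2022). The divergent case reflects the link between superconcentration and chaos (Chatterjee, 2014), and the convergent case resembles endogeny (Aldous and Bandyopadhyay, 2005). We apply these ideas to planning, and control the recursion uniformly in the horizon at finite branching.

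## 7 Conclusion

The effect of changing an objective can be analysed, much as incentives can. With a single decision, the graph determines which distant variables are forced to be proxies. With repeated decisions, one number separates a phase in which all objectives agree from a phase in which even close proxies fail.

The results have limits. They concern delayed objectives, for which the absolute stakes of an early decision shrink with the horizon, so an immediate reward can outweigh them. Section 3 assumes independent tables, and its constants deteriorate with the width. Section 4 assumes large branching, and leaves out the critical case $R=1$. Whether trained agents in real environments fall on the convergent side is an empirical question.

## References

- D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability*, 2005.
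- T. Archibald, K. McKinnon, and L. Thomas. On the generation of Markov decision processes. *Journal of the Operational Research Society*, 1995.
- S. Armstrong and R. Gorman. Counterfactual control incentives. *Alignment Forum*, 2021.
- D. Beal and M. Smith. Random evaluations in chess. *ICCA Journal*, 1994.
- T. Benson-Tilsen and N. Soares. Formalizing convergent instrumental goals. *AAAI Workshop on AI, Ethics, and Society*, 2016.
- N. Bostrom. The superintelligent will. *Minds and Machines*, 2012.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 1973.
- R. Carey, E. Langlois, T. Everitt, and S. Legg. The incentives that shape behaviour. arXiv:2001.07118, 2020.
- R. Carey, S. Lee, and R. Evans. Toward a complete criterion for value of information in insoluble decision problems. *TMLR*, 2024.
- S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
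- T. Everitt, R. Carey, E. Langlois, P. Ortega, and S. Legg. Agent incentives: A causal perspective. *AAAI*, 2021.
- S. Farquhar, R. Carey, and T. Everitt. Path-specific objectives for safer agent incentives. *AAAI*, 2022.
- H. Furstenberg. Noncommuting random products. *Transactions of the AMS*, 1963.
- J. D. Gallow. Instrumental divergence. *Philosophical Studies*, 2024.
- Y. Guivarc'h and A. Raugi. Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1985.
- H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Mathematica Scandinavica*, 1969.
- T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.
- C. van Merwijk, R. Carey, and T. Everitt. A complete criterion for value of information in soluble influence diagrams. *AAAI*, 2022.
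- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- S. Omohundro. The basic AI drives. *Artificial General Intelligence*, 2008.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- S. Russell. *Human Compatible*. Penguin, 2019.
- J. Shapiro. Turnpike planning horizons for a Markovian decision model. *Management Science*, 1968.
- J. Skalse, N. Howe, D. Krasheninnikov, and D. Krueger. Defining and characterizing reward hacking. *NeurIPS*, 2022.
- C. Tarsney. Will artificial agents pursue power by default? arXiv:2506.06352, 2025.
- J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.
- D. Thorstad. Instrumental convergence and power-seeking. arXiv:2606.08832, 2026.
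- A. Turner, L. Smith, R. Shah, A. Critch, and P. Tadepalli. Optimal policies tend to seek power. *NeurIPS*, 2021.
- A. Turner and P. Tadepalli. Parametrically retargetable decision-makers tend to seek power. *NeurIPS*, 2022.

## A Proofs

### A.1 Preliminaries

We use two published inequalities. Write $\operatorname{osc}f=\max f-\min f$, and $\operatorname{Conc}(V;t)=\sup_x\Pr(x\le V\le x+t)$.

**Lemma 13** (Brudnyi and Ganzburg, 1973). *Let $\theta$ be uniform on a convex body $\Omega\subset\mathbb R^p$, and let $P\ne0$ be a polynomial of degree at most $d$. Then $\Pr(|P(\theta)|\le t\sup_\Omega|P|)\le4p\,t^{1/d}$.*

**Lemma 14** (Kesten, 1969). *Let $S$ be a sum of $k$ independent copies of $V$, and let $c=\operatorname{Conc}(V;t)<1$. Then $\operatorname{Conc}(S;t)\le Cc/\sqrt{k(1-c)}$, for an absolute constant $C$.*

### A.2 A single decision

For a barrier $\mathbf B$, label each domain $0,1,2,\dots$. Take as parameters the numbers $\theta_{V,\mathbf z,j}=\Pr(V=j\mid\mathbf{Pa}_V=\mathbf z)$ with $V\in\mathbf B$ and $j\ge1$. If $\mathbf B$ has size at most $k$, there are $p\le k$ of them.

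**Lemma 15** (Rank-one expansion). *With the tables outside $\mathbf B$ fixed, $A_{\mathbf Y}=\sum_{\alpha\in\{0,1\}^p}\theta^\alpha A_\alpha$, where each $A_\alpha$ has rank at most one.*

*Proof.* The probability $\Pr(\mathbf{pa}_D,\mathbf y\mid do(d))$ is the product of the tables in $\mathcal H$, summed over the remaining variables. For $V\in\mathbf B$, substitute
$$\Pr(v\mid\mathbf{pa}_V)=1[v=0]+\sum_{\mathbf z,\;j\ge1}\theta_{V,\mathbf z,j}\,1[\mathbf{pa}_V=\mathbf z]\,\big(1[v=j]-1[v=0]\big).$$
Each monomial arises from exactly one choice of a term for each $V$. Every such term is a product of functions of single variables.

In the coefficient of a monomial, every factor therefore involves only one connected component of $\mathcal H$ with the edges into $\mathbf B$ deleted. No component meets both $\mathbf{Fa}_D$ and $\mathbf Y$. So the coefficient is a function of $(\mathbf{pa}_D,d)$ times a function of $\mathbf y$. Subtracting the average over $d$ preserves this form. ∎

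*Proof of Theorem 5.* Put $L=(\log m)/(2k)$. We may assume $L\ge1$, by enlarging $C$. For a barrier, let $\nu$ be the distribution under which $\theta_i=e^{-L\xi_i}/k$, with the $\xi_i$ independent and uniform on $[0,1]$. These parameters define valid tables.

The Lebesgue density of $\nu$ is at most $(ke^L)^k$, and that of the prior is at least $K^{-k}$. So the prior of each barrier is a mixture that gives $\nu$ the weight $(Kk)^{-k}m^{-1/2}$. The barriers are independent. Except with probability $\exp(-(Kk)^{-k}\sqrt m)$, at least one is therefore drawn from $\nu$.

Condition on the mixture choices, select such a barrier, and condition on all tables outside it. Take distinct $\alpha,\beta$ with $A_\alpha,A_\beta\ne0$. The difference
$$\log\|\theta^\alpha A_\alpha\|-\log\|\theta^\beta A_\beta\|$$
has an independent summand $\pm L\xi_i$, so its density is at most $1/L$. Put $J=\log(2^{k+1}/\varepsilon)$. By a union bound, all these differences exceed $J$ in absolute value, except with probability $4^kJ/L$.

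In that event, either $A_{\mathbf Y}=0$, or $A_{\mathbf Y}=A_*+E$, where $A_*$ is the largest term and $\|E\|\le2^ke^{-J}\|A_*\|=\frac\varepsilon2\|A_*\|$ in operator norm. Since $A_*$ has rank one, $s_2\le\frac\varepsilon2\|A_*\|$ and $s_1\ge\frac12\|A_*\|$. Adding the two exceptional probabilities gives the bound. ∎

From now on the diagram is layered. Constants may depend on $w$, $K$ and the bound on domain sizes.

**Lemma 16** (Read-out). *Suppose every node of $\mathbf Y\subseteq\mathbf L_i$ has the same nonempty set $\mathbf Z$ of ancestors in $\mathbf L_{i+r}$, where $r\ge1$. For an objective $u$ on $\mathbf Y$, let $f(\mathbf z)=\mathbb E[u\mid do(\mathbf z)]$. Then for every unit vector $\psi$ whose entries sum to zero,*
$$\Pr\big(|\langle\psi,f\rangle|\le t\operatorname{osc}u\big)\le C_r\,t^{1/(wr)}.$$

*Proof.* The quantity $\langle\psi,f\rangle$ is a polynomial of degree at most $wr$ in the tables of layers $i,\dots,i+r-1$. Their joint density is at most $K^{wr}$ times the uniform one. By Lemma 13, it suffices to find one choice of tables that makes the polynomial large.

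Choose two values of $\mathbf Y$ that differ at a single node $V$, and on which $u$ differs by at least $(\operatorname{osc}u)/w$. Make the other nodes of $\mathbf Y$ constant at their shared values. Choose $\mathbf z$ with $|\psi(\mathbf z)|\ge|\operatorname{dom}(\mathbf Z)|^{-1/2}$.

Among $V$ and its ancestors, let each node in layer $i+r-1$ test whether its parents agree with $\mathbf z$. Let each later node take the conjunction of its parents. Let $V$ report the result through its two chosen values. Every node of $\mathbf Z$ is an ancestor of $V$, so $f$ is a constant plus a multiple of the indicator of $\mathbf z$. Hence $|\langle\psi,f\rangle|\ge(\operatorname{osc}u)|\psi(\mathbf z)|/w$. ∎

**Lemma 17** (Sufficiency). *If $\mathbf{Anc}_j(X)=\mathbf{Anc}_j(Y)$, then $X$ and $Y$ are long-run proxies.*

*Proof.* Equality persists for larger $j$, so take $j\ge1$ and call the common set $\mathbf Z$. Let $f=\mathbb E[u\mid do(\mathbf z)]$ and $g=\mathbb E[v\mid do(\mathbf z)]$. Then $a_u=A_{\mathbf Z}f$ and $a_v=A_{\mathbf Z}g$. If $A_{\mathbf Z}=0$, there is nothing to prove.

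Otherwise, let $\psi$ be a top right singular vector. Its entries sum to zero, since $A_{\mathbf Z}$ annihilates constants. The vector $A_{\mathbf Z}f$ has a component of length $s_1|\langle\psi,f\rangle|$ along the top left singular vector, and an orthogonal component of length at most $s_2\|f\|$. The same holds for $g$. As $f$ and $g$ are bounded,
$$\sin\angle(a_u,a_v)\le C\operatorname{gap}(A_{\mathbf Z})\big(|\langle\psi,f\rangle|^{-1}+|\langle\psi,g\rangle|^{-1}\big).\tag{1}$$

The vector $\psi$ depends on layers $j,\dots,T$, while $f$ and $g$ depend on the other layers. By Lemma 16, the bracket is bounded in probability. Layers $j,\dots,T$ supply disjoint barriers of bounded size, so the gap tends to zero in probability by Theorem 5. Both estimates are uniform over $K$-regular priors. ∎

**Lemma 18** (Rate). *Under the further assumption of Theorem 7, the convergence is exponential.*

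*Proof.* Put $\mathbf Z_i=\mathbf{Anc}_i(X)$, and increase $j$ so that the assumption holds for $i\ge j$. Let $M_{i,l}$ map a zero-sum function of $\mathbf Z_i$ to its expectation under $do(\mathbf z_l)$, recentred to sum to zero. These maps compose, have bounded norm, and are independent over disjoint stretches of layers.

Put $\gamma=1/(4wr)$. Let $e(\ell)$ be the supremum of $\mathbb E\operatorname{gap}(M_{i,i+\ell})^\gamma$ over $i\ge j$ and $K$-regular priors. Treat $\mathbf Z_{i+\ell}$ as a single decision, and fix the tables of its children. Theorem 5 then gives $e(\ell)\to0$.

Consider a product $M''M'M$ of three consecutive maps, where $M'$ spans $r$ layers. Let $\psi$ be a top right singular vector of $M''$, and $\phi$ a top left singular vector of $M$. Then
$$s_1(M''M'M)\ge s_1(M'')\,s_1(M)\,|\langle\psi,M'\phi\rangle|.$$
The product $s_1s_2$ is submultiplicative, so
$$\operatorname{gap}(M''M'M)\le C\operatorname{gap}(M'')\operatorname{gap}(M)\,|\langle\psi,M'\phi\rangle|^{-2}.$$
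By Lemma 16, the last factor has a bounded $\gamma$th moment given $M$ and $M''$. Thus $e(\ell+r+\ell')\le Ce(\ell)e(\ell')$.

Choosing $\ell'$ with $Ce(\ell')\le\frac12$ shows that $e$ decays exponentially. Applying the same inequality to $A_{\mathbf Z_T}M_{T-r,T}M_{j,T-r}$ gives $\mathbb E\operatorname{gap}(A_{\mathbf Z_j})^\gamma\le Ce^{-cT}$. Markov's inequality, Lemma 16 and (1) complete the proof. ∎

**Lemma 19** (Necessity). *Suppose $\mathbf{Anc}_j(X)\ne\mathbf{Anc}_j(Y)$ for every $j$. Give $D$ three values and each chance node the values $\pm1$, and let $u=X$ and $v=Y$. There is a $K$ such that, for every $T$, some $K$-regular prior makes $u$ and $v$ fail to be $\frac1{30}$-proxies with probability at least $\frac12$.*

*Proof.* By symmetry, suppose $Y_T\in\mathbf{Anc}_T(Y)\setminus\mathbf{Anc}_T(X)$. Choose a path $Y_T\to\dots\to Y_0=Y$. Describe each table by its conditional means, which lie in $[-1,1]$.

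Give the path nodes uniform tables. For each other node, with probability $1-\epsilon$ draw all its means uniformly from $[-\epsilon,\epsilon]$, and otherwise draw them uniformly from $[-1,1]$. This prior is $K$-regular, with $K$ depending only on $\epsilon$ and $w$.

Let $f_j$ be the expectation of $Y$ as a function of layer $j$. Let $h_j$ be the average of $y_jf_j$ over all values of that layer. Let $m_j$ be the conditional mean of $Y_j$, and let $\xi_j$ be the largest absolute conditional mean among the other nodes of layer $j$. Given their parents, those nodes are within total variation $w\xi_j/2$ of uniform. Hence
$$\big|f_{j+1}-\text{const}-h_jm_j\big|\le\tfrac12w\,\xi_j\operatorname{osc}f_j.\tag{2}$$
This also holds for $j=T$, with $f_{T+1}(d)=\mathbb E[Y\mid do(d)]$.

For $j<T$, condition on $f_j$ and on the mixture choices in layer $j$. Then $h_{j+1}$ is a polynomial of degree at most $w$ in parameters that are uniform on a box. It equals $h_j$ at the point where $Y_j$ copies $Y_{j+1}$ and all other means vanish. Since $h_0=1$, all the $h_j$ are almost surely nonzero. With $\gamma=1/(4w)$, Lemma 13 gives
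$$\mathbb E\big[\,|h_j/h_{j+1}|^{2\gamma}\mid f_j\big]\le C_1,$$
where $C_1$ depends only on $w$.

Put $r_j=\operatorname{osc}f_j/|h_j|$, so that $r_0=2$. By (2), $r_{j+1}\le(2+w\xi_jr_j)|h_j/h_{j+1}|$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\,r_{j+1}^\gamma\le\sqrt{C_1}\Big(2^\gamma+w^\gamma\sqrt{\mathbb E\xi_j^{2\gamma}}\;\mathbb E\,r_j^\gamma\Big),\qquad\text{where }\ \mathbb E\xi_j^{2\gamma}\le\epsilon^{2\gamma}+w\epsilon.$$
For small $\epsilon$, the coefficient of $\mathbb E r_j^\gamma$ is at most $\frac12$. So $\mathbb E r_T^\gamma$ is bounded independently of $T$ and $\epsilon$.

By (2), $a_v/h_T$ is the centred version of $m_T\in[-1,1]^3$, plus an error of length at most $w\xi_Tr_T$. Since $\xi_T$ and $r_T$ are independent, we can fix $\epsilon$, independently of $T$, so that this error exceeds $\frac1{16}$ with probability at most $\frac14$.

The vector $a_u$ is almost surely nonzero, as it is a polynomial in the tables that is nonzero when a path from $D$ to $X$ copies a bit. It is independent of $m_T$, because $Y_T$ is not an ancestor of $X$. Let $\psi\in\mathbb R^3$ be a zero-sum unit vector orthogonal to $a_u$. Given $\psi$, the variable $\langle\psi,m_T\rangle$ has density at most $\sqrt3/2$. So its absolute value exceeds $\frac18$ with probability at least $\frac34$.

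With probability at least $\frac12$, the sine of the angle is therefore at least $\frac1{16}\big/\big(\sqrt3+\frac1{16}\big)>\frac1{30}$. ∎

### A.3 Repeated decisions

We use three properties of $\Lambda$. It commutes with positive affine maps. It satisfies $|\Lambda(y)-\Lambda(y')|\le\|y-y'\|_\infty$. It is the maximum of $\langle\lambda',y\rangle$ over rearrangements $\lambda'$ of $\lambda$. In particular, $\Lambda(y)$ exceeds the mean of $y$ when the entries are distinct, so $\mathbb EM>0$.

**Lemma 20** (Correlation map). *The function $F$ is a probability generating function with mean $R$, and $|F|<1$ on $[-1,1)$. The function $g(\rho)=(1-F(\rho))/(1-\rho)$ extends continuously to $[-1,1]$, with $0<g\le R=g(1)$. If $R>1$, then $F$ has a unique fixed point $q\in[0,1)$, and its iterates tend to $q$ uniformly on compact subsets of $[-1,1)$.*

*Proof.* Expand $M=\sum_\alpha c_\alpha(\sigma)H_\alpha(G)$ in orthonormal Hermite polynomials. Then
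$$F(\rho)\operatorname{Var}M=\operatorname{Var}c_0+\sum_{\alpha\ne0}\mathbb E[c_\alpha^2]\,\rho^{|\alpha|}.$$
So $F(\rho)=\sum_jp_j\rho^j$ for a probability vector $p$. Its mean is $\mathbb E\|\nabla_GM\|^2/\operatorname{Var}M=R>0$. Hence $|F|<1$ on $(-1,1)$.

Also, $\Lambda(\sigma G)\ne\Lambda(-\sigma G)$ when all entries of $G$ are positive, so $F(-1)<1$. The sum of these two variables is positively homogeneous in $G$ and has positive mean. It is therefore not constant, so $F(-1)>-1$.

The claims about $g$ follow from $g(\rho)=\sum_jp_j(1+\rho+\dots+\rho^{j-1})$.

If $R>1$, convexity gives a unique fixed point $q\in[0,1)$, which attracts all of $[0,1)$. Each iterate $F^{\circ j}$ has nonnegative coefficients. So for $|\rho|\le c<1$,
$$|F^{\circ j}(\rho)-F^{\circ j}(0)|\le F^{\circ j}(c)-F^{\circ j}(0)\to0.$$
Finally, $F$ maps each compact subset of $[-1,1)$ into some such interval $[-c,c]$. ∎

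**Reduction to a recursion.** At most $e^{O(T)}$ list entries lie within $T$ steps of the initial state. They are distinct from one another and from that state, except with probability $e^{O(T)}/N$. In the limit, the pairs $(V^u_{T-1},V^v_{T-1})$ at the entries of the initial state's lists are therefore independent, identically distributed, and independent of its profile.

This gives the following recursion. Let $(V,W)$ have means zero, variances one and correlation $\rho$. Put $\delta=\|V-W\|_2=\sqrt{2(1-\rho)}$. Draw $\sigma$ and set $k_a=\lceil b/\sigma_a^2\rceil$. With independent copies $(V_{ai},W_{ai})$, define
$$A_a=\frac{\sqrt b}{k_a}\sum_{i=1}^{k_a}V_{ai},\qquad B_a=\frac{\sqrt b}{k_a}\sum_{i=1}^{k_a}W_{ai},\qquad\tau=\frac{\mathbb E\langle\pi(A),B\rangle}{\mathbb E\Lambda(B)}.$$
Let $(V',W')$ be the standardised version of $(\Lambda(A),\Lambda(B))$, with correlation $\rho'$. If $(V,W)$ is the standardised pair of values at horizon $T-1$, then $(V',W')$ is the pair at horizon $T$. Moreover $\tau=\tau_T$, $\pi(A)=\pi_T^u$ and $\pi(B)=\pi_T^v$.

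Call $(V,W)$ *$\kappa$-tame* if $\mathbb EX^4\le\kappa(\mathbb EX^2)^2$ for each $X\in\{V,W,V-W\}$. At horizon zero, every pair of objectives is $\kappa$-tame once $1/\kappa$ is at most the smallest feature probability.

**Lemma 21** (One step). *There are $\kappa_0$ and $C$, depending only on the agent and the profile distribution, with the following property. For all $\kappa\ge\kappa_0$ and $\eta>0$, all sufficiently large $b$, and every $\kappa$-tame pair:*

1. *$(V',W')$ is well defined and $\kappa$-tame;*
2. *$|(1-\rho')-g(\rho)(1-\rho)|\le\eta(1-\rho)$;*
3. *$|\tau-\rho|\le\eta$ and $0\le1-\tau\le C\delta$.*

The error in the second claim is relative to $1-\rho$. This is what allows $T\to\infty$ at fixed $b$.

*Proof.* Put $\Delta=(V-W)/\delta$ and $\Gamma=(A-B)/\delta$, with both zero if $\delta=0$. It suffices to prove that the claims eventually hold along a subsequence of any sequence of tame pairs with $b\to\infty$. We may thus assume that the covariance matrix of $(V,W,\Delta)$ converges, and that $\rho\to\rho_\infty$.

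*Moments and limits.* Since $k_a\ge b$, for $b\ge\kappa$ we have
$$\mathbb E[A_a^4\mid\sigma]\le(b/k_a)^2(3+\kappa/k_a)\le4.$$
The same holds for $B_a$ and $\Gamma_a$. Put $E=(\Lambda(A)-\Lambda(B))/\delta$, again zero if $\delta=0$. Then $\Lambda(A)$, $\Lambda(B)$ and $E$ have fourth moments at most $4n$.

By Lyapunov's central limit theorem, applied given $\sigma$,
$$(\sigma,A,B,\Gamma)\Rightarrow(\sigma,\sigma G,\sigma G',\sigma H).$$
Here the triples $(G_a,G'_a,H_a)$ are independent centred normal vectors with the limiting covariance. The entries of $\sigma G$ are almost surely distinct, so $\pi(A)$ converges jointly to $\pi(\sigma G)$. The fourth-moment bounds give convergence of the first and second moments used below. In particular, the standard deviations $\omega_A$ and $\omega_B$ of $\Lambda(A)$ and $\Lambda(B)$ tend to $\sqrt{\operatorname{Var}M}>0$.

*Claim 3.* We have $\mathbb E\Lambda(B)\to\mathbb EM>0$. Since $\mathbb E[G'\mid G,\sigma]=\rho_\infty G$, we also have $\mathbb E\langle\pi(A),B\rangle\to\rho_\infty\mathbb EM$. So $\tau-\rho\to0$. The other bound follows by taking expectations in
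$$0\le\Lambda(B)-\langle\pi(A),B\rangle=\Lambda(B)-\Lambda(A)+\delta\langle\pi(A),\Gamma\rangle\le2\delta\|\Gamma\|_\infty.$$

*Claim 2.* This is trivial when $\delta=0$, so assume $\delta>0$ along the sequence. As $g$ is continuous, we need to show
$$\frac{1-\rho'}{1-\rho}=\frac{\|V'-W'\|_2^2}{\delta^2}\to g(\rho_\infty).\tag{3}$$
If $\rho_\infty<1$, this follows from $\rho'\to F(\rho_\infty)$.

Suppose $\rho_\infty=1$. Then $\operatorname{Cov}(V,\Delta)=\delta/2\to0$, so $H$ is standard normal and independent of $(\sigma,G)$. With probability tending to one, $A$ and $B=A-\delta\Gamma$ are ranked alike, and then $E=\langle\pi(A),\Gamma\rangle$. So $E$ converges jointly to $\langle\pi(\sigma G),\sigma H\rangle$. It follows that $\operatorname{Var}E\to R\operatorname{Var}M$, and that
$$\om_A^2-\omega_B^2=\delta\operatorname{Cov}\big(E,\Lambda(A)+\Lambda(B)\big)=o(\delta).$$
Now (3) follows from the identity
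$$V'-W'=\frac{\delta\,(E-\mathbb EE)+(\omega_B-\omega_A)W'}{\omega_A}.\tag{4}$$

*Claim 1.* The fourth moments of $V'$ and $W'$ are eventually bounded by a constant independent of $\kappa$. Since $|\omega_A-\omega_B|\le\delta\|E\|_2$, identity (4) gives $\|V'-W'\|_4\le C'\delta$, with $C'$ also independent of $\kappa$. By (3), eventually $\|V'-W'\|_2^2\ge\frac12(\min g)\,\delta^2$. These bounds determine $\kappa_0$. ∎

To turn close values into identical actions, we must rule out near ties.

**Lemma 22** (Near ties). *For each sufficiently large $b$ there is $\beta\in(0,1)$ with the following property. Let $A$ be built from the standardised value of any objective at horizon $T$. Then for $a\ne a'$ and $0\le i\le T$,*
$$\Pr\big(|A_a-A_{a'}|\le\beta^{i+1}\big)\le2^{-i}.$$

*Proof.* By Lemma 21, the standardised value $V$ at any horizon has $\mathbb EV^4\le\kappa$, for a fixed $\kappa$. Let $\tilde V$ be an independent copy. The Paley–Zygmund inequality gives $\Pr(|V-\tilde V|>1)\ge1/(16\kappa)$. So $\operatorname{Conc}(V;1)^2\le1-1/(16\kappa)$. By Lemma 14, for large $b$, any sum $S$ of at least $b$ independent copies satisfies
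$$\operatorname{Conc}(S;t)\le\frac{\operatorname{Conc}(V;t)}{2\,n!}\qquad(0<t\le1).\tag{5}$$

The variable $\Lambda(A)$ always equals one of $n!$ linear forms in $A$. Each form gives some coordinate $A_a$ the coefficient $\lambda_1\ge1/n$. Condition on $\sigma$ and the other coordinates. If the form lies in an interval of length $\omega_A\beta t$, then the sum defining $A_a$ lies in one of length at most $n\omega_Ak_a\beta t/\sqrt b$.

Since $\omega_A\le(4n)^{1/4}$ and $k_a\le b/\sigma_0^2+1$, we can choose $\beta$ so that this length is at most $t$, and also $2k_a\beta/\sqrt b\le1$. A union bound and (5) give $\operatorname{Conc}(V';\beta t)\le\frac12\operatorname{Conc}(V;t)$.

By induction, $\operatorname{Conc}(V;\beta^i)\le2^{-i}$ at every horizon $T\ge i$. Conditioning on $\sigma$ and $A_{a'}$, and using (5) once more, proves the lemma. ∎

*Proof of Theorem 10.* Fix $\kappa\ge\kappa_0$ such that all pairs of objectives are $\kappa$-tame. For large $b$, Lemma 21 then applies at every horizon. Let $\rho_T$ and $\delta_T$ denote $\rho$ and $\delta$ at horizon $T$.

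*Case $R<1$.* Use Lemma 21 with tolerance $(1-R)/2$. Since $g\le R$,
$$1-\rho_T\le2\Big(\frac{1+R}2\Big)^T.$$
So $\delta_T$ decays exponentially, and claim 3 gives the bound on transfer.

If $\pi(A)\ne\pi(B)$, then some pair of distinct actions has $|A_a-A_{a'}|\le2\delta\|\Gamma\|_\infty$. By Lemma 22 and Markov's inequality,
$$\Pr(\pi^u_{T+1}\ne\pi^v_{T+1})\le n^22^{-i}+C\delta_T\beta^{-i-1}\qquad(0\le i\le T).$$
Take $i=\lfloor c'T\rfloor$ for a small enough $c'>0$. Both terms then decay exponentially, uniformly in $u$ and $v$.

*Case $R>1$.* Put $g_0=\min g>0$. Choose $d_0>0$ and $R'>1$ with $g\ge R'$ on $[1-d_0,1]$. Use Lemma 21 with a tolerance $\eta'<\frac12\min(R'-1,g_0)$.

The number $x_T=1-\rho_T$ is positive at $T=0$, by the assumption on $u$ and $v$. If $x_T\le d_0$, then $x_{T+1}\ge\frac12(1+R')\,x_T$. Otherwise $x_{T+1}\ge g_0d_0/2$. So for all large $T$,
$$x_T\ge d_1:=\min(d_0,\,g_0d_0/2),$$
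and $d_1$ does not depend on $\eta'$.

By Lemma 20, choose $j$ such that $|F^{\circ j}-q|\le\eta/3$ on $[-1,1-d_1]$. Claim 2 gives $|\rho_{T+1}-F(\rho_T)|\le2\eta'$. As $F$ is uniformly continuous, a small enough $\eta'\le\eta/3$ ensures $|\rho_{T+j}-F^{\circ j}(\rho_T)|\le\eta/3$ for every $T$. Claim 3 then gives $|\tau_T-q|\le\eta$ for all large $T$. ∎

*Proof of Proposition 12.* Take any sequence with $b\to\infty$, and any accompanying objectives and horizons $T\ge2$. Let $V$ be the standardised value of a state at horizon $T-1\ge1$, and let $\sigma$ be that state's predictability. By the convergence in the proof of Lemma 21,
$$\operatorname{Cov}(\sigma,V)\to\chi:=\frac{\operatorname{Cov}(\sigma,M)}{\sqrt{\operatorname{Var}M}}=\frac{\mu\operatorname{Var}\sigma}{\sqrt{\operatorname{Var}M}}.$$

Now consider the initial state. Let $J_a$ be $\sqrt b$ times the average of $\sigma(\cdot)-\mathbb E\sigma$ over its list for action $a$. The quantity in the proposition is $\mathbb E\langle\pi(A),J\rangle$. The same central limit theorem gives $(A,J)\Rightarrow(\sigma G,\sigma G'')$, with bounded fourth moments and $\mathbb E[G''\mid G,\sigma]=\chi G$. Hence
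$$\mathbb E\langle\pi(A),J\rangle\to\chi\,\mathbb EM=\chi\,\mu\,\mathbb E\sigma.$$
The sequence was arbitrary, so the convergence is uniform. ∎
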